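# A Curse of Dimensionality for Tractable Distribution-Free Confidence Sets in Optimization under Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kantorovich balls around the empirical measure of $n$ observations in dimension $d$ are confidence sets with tractable robust counterparts, but their radius shrinks only like $n^{-1/d}$. In this paper, it is asked whether any other ambiguity set does substantially better. The sets considered are arbitrary distribution-free confidence sets of measures on $[-1,1]^d$.

Suppose that the worst case expectation of a maximum of $K$ affine functions has a semidefinite formulation of size polynomial in $n$, $d$ and $K$. It is shown that, for $d\ge C$ and uniformly distributed returns, the expected shortfall of some portfolio is then overestimated by $n^{-C/d}/(C\ln^4(nd))$, with probability close to the confidence level. The constant $C$ depends only on the polynomial, and no complexity assumption is used. Without tractability, the error $O(\sqrt{\ln d/n})$ is attainable.

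For general polynomial time algorithms, two lower bounds are proved under cryptographic assumptions. In particular, if one-way functions secure against circuits exist and $n$ is polynomial in $d$, there are convex losses with values in $[0,1]$ whose true expectation tends to $0$ and whose robust expectation tends to $1$, again with probability close to the confidence level.

**Keywords:** robust optimization; confidence sets; Kantorovich distance; expected shortfall; semidefinite programming; extension complexity

**Classcode:** 90C15; 90C22; 62G15; 68Q17

## 1 Introduction

This paper is concerned with the accuracy that can be achieved when a stochastic program is robustified over a non-parametric confidence set.

Let $\Xi=[-1,1]^d$, let $\mathcal P(\Xi)$ be the probability measures on $\Xi$, and write $Q(f)=\int f\,dQ$. A sample $S=(\xi_1,\dots,\xi_n)$, with empirical measure $\hat P_n$, is drawn independently from an unknown $P\in\mathcal P(\Xi)$. Throughout, $n,d\ge2$. An *ambiguity rule* assigns a non-empty set $\mathcal B(S)\subseteq\mathcal P(\Xi)$ to every sample and leads to the robust problem

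$$
\begin{array}{rl}
\inf_{x\in X} & h_S(f(x,\cdot))\\
s.t. & h_S(g(x,\cdot))\le 0,
\end{array}
\qquad\text{where}\quad h_S(f)=\sup_{Q\in\mathcal B(S)}Q(f). \tag{1}
$$

Wozabal [27] takes $\mathcal B(S)$ to be a full Kantorovich ball around $\hat P_n$, so that it can serve as a confidence set, and reduces (1) to a problem over measures with $n+3$ atoms. The application in [27] is portfolio selection under a bound on the expected shortfall $Q(\ell_{w,a})$, where

$$
\ell_{w,a}(\xi)=(a-w^\top\xi)^+,\qquad w\ge0,\quad \textstyle\sum_i w_i=1,\quad a\in[-1,1]. \tag{2}
$$

We measure the conservatism of a rule by its *excess*

$$
\Delta(S,P)=\sup_{w,a}\,\big(h_S(\ell_{w,a})-P(\ell_{w,a})\big). \tag{3}
$$

This is the largest margin by which a portfolio can satisfy a shortfall constraint and still be rejected by its robust version.

One would like a rule to have three properties.

i. *Confidence.* The set $\mathcal B(S)$ contains $P$ with probability $1-\beta$, whatever $P$ is.

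ii. *Tractability.* For losses that are maxima of $K$ affine functions, the worst case can be handled with effort polynomial in $n$, $d$ and $K$.

iii. *Accuracy.* The excess is at most a polynomial in $d$ times $n^{-\gamma}$, with $\gamma>0$ independent of $d$.

Any two of them can be achieved. Kantorovich balls have (i) and (ii), the set $\{\hat P_n\}$ has (ii) and (iii), and Section 5 contains a rule with (i) and (iii). We show that all three are incompatible, in two models of tractability.

The first model is reformulation as a semidefinite program, which includes linear and second order cone programs. Here the result is unconditional. For $P$ uniform on $\Xi$ and $d\ge C$, every rule with (i) and (ii) satisfies

$$
\Delta(S,P)\ \ge\ \frac{n^{-C/d}}{C\ln^4(nd)} \tag{4}
$$

with probability at least $1-\beta-2/(nd)$, where $C$ depends only on the polynomial in (ii). Thus the exponent $1/d$ of the Kantorovich ball is optimal up to a factor independent of $d$, even if only the losses (2) are of interest. Nothing is assumed about the shape of $\mathcal B(S)$ or about the effort needed to construct it.

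The second model allows any polynomial time algorithm, and $P$ is the law of $d$ independent fair signs. If learning parity with noise is subexponentially hard, the excess is at least an inverse power of $\ln(nd)$ once $d$ exceeds a power of $\ln(nd)$. If one only assumes one-way functions secure against circuits, then with polynomially many observations the robust value of some convex Lipschitz loss is nearly its maximum, although the true value is nearly zero.

Section 2 discusses related work. In Section 3 the lower bounds are reduced to properties of $P$ and the losses that do not involve the ambiguity set. These properties are verified for the portfolio problem in Section 4. Section 5 gives upper bounds and Section 6 contains concluding remarks.

## 2 Overview of related literature

Kantorovich ambiguity sets were used for portfolio selection in [22] and [27]. Mohajerin Esfahani and Kuhn [20] showed that, for piecewise linear convex losses, polyhedral support and the norm $\|\cdot\|_1$, the robust counterpart is a linear program of polynomial size. For fixed $d\ge3$ a radius of order $n^{-1/d}$ gives a confidence set [10]. The moment sets of [7, 26] have semidefinite counterparts for the same losses. These results motivate the form of (ii).

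The slow convergence of $\hat P_n$ in the Kantorovich distance concerns all Lipschitz functions at once. It gives no lower bound for the small class (2). Indeed, max-sliced Wasserstein balls are confidence sets at a radius of order $\sqrt{d/n}$ [5]. Bertsimas, Gupta and Kallus [2] build confidence sets directly from functions of the type (2), with a reformulation that grows exponentially in $K$. Gao [11] avoids the curse of dimensionality with balls that need not contain $P$ and whose radius depends on the class of losses. This gives up (i). The optimality theory in [25] does not impose (ii). In [8], statistical query lower bounds are proved for confidence sets in a different problem, robust estimation under contamination.

Our semidefinite bound uses the factorization theorem of [9, 14] and two ideas of Lee, Raghavendra and Steurer [19]: testing against squares of matrix polynomials, and reducing their degree by a random restriction. The bounds in [19] have recently been made exponential [17]. Those results concern worst case instances of a given problem. In our setting the convex set is chosen by the modeler, and all we know is that it satisfies an unspecified fraction of a random family of inequalities. The additional ingredients are an embedding by repeated affine pieces and the square root in (9). The resulting test function is in the spirit of pseudo-calibration [1], and the use of Bessel's inequality comes from statistical query lower bounds [3].

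The birthday argument in Lemma 3.1 is standard, see for example [13]. The bounds for general algorithms are related to natural proofs [24] and to the link between learning and refutation [18]. Parities were used in [16] to show hardness of learning halfspaces.

## 3 Reducing the problem

We assume that $\{(S,Q):Q\in\mathcal B(S)\}$ is a Borel set. We write $\nu=nd$ and $[k]=\{1,\dots,k\}$. For a list $\theta=(\theta_1,\dots,\theta_K)$ of affine functions, identified with its coefficients, let $f_\theta=\max_i\theta_i$.

**Definition 3.1 (Confidence rule).** *A rule is a confidence rule of level $1-\beta$ if $P^n\{S:P\in\mathcal B(S)\}\ge1-\beta$ for all $n$, $d$ and $P\in\mathcal P(\Xi)$.*

**Definition 3.2 (Semidefinite rule).** *A set has a semidefinite formulation of order $r$ if it is an affine image of $\{u\in\mathcal A:\mathcal L(u)\succeq0\}$, where $\mathcal A$ is a finite dimensional affine space and $\mathcal L$ is an affine map into the symmetric $r\times r$ matrices. A rule is semidefinite with exponent $c\in\mathbb N$ if, for all $n,d,K$ and $S$, the set*

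$$
\{(\theta,\tau):h_S(f_\theta)\le\tau\} \tag{5}
$$

*has a semidefinite formulation of order at most $(\nu K)^c$.*

Such a formulation turns (1) into a semidefinite program when the pieces depend affinely on $x$ and $X$ is a polyhedron.

**Definition 3.3 (Polynomial rule).** *A rule is polynomial with exponent $c\in\mathbb N$ if, for all $n,d,K,p$ and $S$, a Boolean circuit of size at most $(\nu Kp)^c$ computes $h_S(f_\theta)$ to within $1/p$ for all $\theta$ with coefficients in $[-1,1]\cap p^{-1}\mathbb Z$.*

The formulation and the circuit may depend on $S$ in an arbitrary way.

The confidence property is used only through the next lemma. For $y\in\Xi^k$, let $Q_{S,y}$ be the empirical measure of the $n+k$ points in $S$ and $y$, and put

$$
\pi(S)=P^k\{y:Q_{S,y}\in\mathcal B(S)\}.
$$

**Lemma 3.1.** *For a confidence rule of level $1-\beta$ and $S\sim P^n$, we have $\mathbb E\,\pi(S)\ge1-\beta-n^2/(2k)$.*

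*Proof.* Draw $n+k$ points from $P$ and let $Q$ be their empirical measure. Select $n$ of them with replacement. Given the points, the selection $S'$ is an independent sample from $Q$, so $Q\in\mathcal B(S')$ with probability at least $1-\beta$. An index is repeated with probability at most $n^2/(2k)$. Conditionally on no repetition, $(S',Q)$ has the law of $(S,Q_{S,y})$. □

If $Q_{S,y}\in\mathcal B(S)$, then for all affine $\theta_1,\dots,\theta_K$ and all maps $T:[k]\to[K]$,

$$
h_S\big(\max(0,\theta_1,\dots,\theta_K)\big)\ \ge\ \frac1{n+k}\sum_{j=1}^k\theta_{T(j)}(y_j). \tag{6}
$$

To combine (6) with a semidefinite formulation we need the following version of the factorization theorem [9, 14].

**Lemma 3.2.** *Let $E\ne\emptyset$ have a semidefinite formulation of order less than $r$. Then there are positive semidefinite $r\times r$ matrices $B(e)$ for $e\in E$, and $A(\sigma)$ for affine functions $\sigma\ge0$ on $E$, such that $\sigma(e)=\operatorname{tr}(A(\sigma)B(e))$. The map $A$ can be chosen Borel.*

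*Proof.* Let $E=\Pi(\mathcal F)$, with $\Pi$ affine and $\mathcal F=\{u\in\mathcal A:\mathcal L(u)\succeq0\}$. Replace $\mathcal A$ by the affine hull of $\mathcal F$ and take $u_0$ in the relative interior of $\mathcal F$. The kernel of $\mathcal L(u_0)$ lies in the kernel of $\mathcal L(u)$ for all $u\in\mathcal F$, hence for all $u\in\mathcal A$. After restriction to its orthogonal complement, Slater's condition holds.

Conic duality now gives $A'\succeq0$ and $\mu\ge0$ with $\sigma(\Pi u)=\mu+\operatorname{tr}(A'\mathcal L(u))$ on $\mathcal A$. Take $A=\operatorname{diag}(A',\mu)$ and $B(e)=\operatorname{diag}(\mathcal L(u),1)$ for some $u\in\mathcal F$ with $\Pi u=e$, and pad with zeros. The admissible triples $(\sigma,A',\mu)$ form a semialgebraic set, so there is a semialgebraic selection. □

We can now state the first reduction. It says that a semidefinite rule cannot be accurate for many losses that correlate with mutually orthogonal functions.

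**Theorem 3.1.** *For $c\in\mathbb N$ let $b=1600(c+1)^2$. There is $\nu_0(c)$ such that the following holds for $\nu\ge\nu_0(c)$ and $\kappa\ge\nu^{-1/2}$. Let $P\in\mathcal P(\Xi)$. Let $(L_z,\varphi_z)$ be $N\ge\nu^b$ pairs of affine functions $L_z:\Xi\to[-2,2]$ and Borel functions $\varphi_z:\Xi\to[-1,1]$ with*

1. *$P(\varphi_z)=P(\varphi_zL_z)=0$,*
2. *$P(\varphi_z\varphi_{z'})=0$ for $z\ne z'$,*
3. *$P(\varphi_zL_z^+)\ge\kappa$.*

*Then every semidefinite confidence rule of level $1-\beta$ and exponent $c$ satisfies*

$$
\max_z\big(h_S(L_z^+)-P(L_z^+)\big)\ge\kappa^2/16
$$

*with probability at least $1-\beta-2/\nu$ over $S\sim P^n$.*

The idea is to distribute the two pieces $0$ and $L_z$ over many positions according to a vector of signs. At an atom $y$ the best sign is that of $L_z(y)$. We show that a small semidefinite program cannot exclude certain values slightly outside $[-1,1]$, which give a larger loss.

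*Proof.* Set

$$
t=8c+8,\quad k=\nu^6,\quad K=\nu^{50t},\quad \Lambda=\nu^{14t},\quad J=\nu^{14t+4},\quad r=K^{2c},\quad M=4\nu r .
$$

Then $N\ge K^{4c+4}$. Choose $\nu_0>896$ so large that, for $\nu\ge\nu_0$,

$$
2^t(k+1)^{2t}\le\Lambda,\quad \frac{2tJk}{K}\le K^{-1/2},\quad 2M\Lambda\le K^{2c+1},\quad \ln(r+1)\le\nu,\quad (\nu(K+1))^c<r. \tag{7}
$$

By Lemma 3.1, $\pi(S)\ge1/\nu$ with probability at least $1-\beta-2/\nu$. Fix such an $S$ and put $\tau_z=h_S(L_z^+)$. Suppose, for a contradiction, that $\tau_z<P(L_z^+)+\kappa^2/16$ for all $z$. Below, $\|\cdot\|$ is the Frobenius norm.

*Step 1: a normalized factorization.* Let $E$ be the set (5) for $K+1$ pieces, with one piece fixed to zero. It has a formulation of order less than $r$. For $s\in\{-1,1\}^K$, the pieces $\theta_i=\frac{1+s_i}2L_z$ together with $\tau_z$ give a point of $E$.

Let $\omega=(T,y)$, where $T:[k]\to[K]$ is a uniformly random injection and $y\sim P^k$ is independent of $T$. On the event $Q_{S,y}\in\mathcal B(S)$, inequality (6) and Lemma 3.2 give

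$$
\operatorname{tr}\big(A(\omega)B_z(s)\big)=\tau_z-\frac1{n+k}\sum_{j=1}^k\frac{1+s_{T(j)}}2L_z(y_j)\ \in[0,4], \tag{8}
$$

with positive semidefinite $r\times r$ matrices. Note that $A(\omega)$ depends neither on $z$ nor on $s$.

Choose a subevent $G_1$ of probability at least $1/(2\nu)$ on which $A$ is bounded, and let $\bar A=\mathbb E[A1_{G_1}]$. Almost surely on $G_1$, the range of $A$ lies in that of $\bar A$. Hence (8) is preserved there if we replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B_z$ by $\bar A^{1/2}B_z\bar A^{1/2}$, with the inverse taken on the range. After this change $\mathbb E[A1_{G_1}]\preceq I$. The trace of the new $B_z(s)$ is the integral of (8) over $G_1$, so it is at most $4$.

By Markov's inequality, the part of $G_1$ where $\operatorname{tr}A>M$ has probability at most $1/(4\nu)$. Remove it, call the remaining event $G$, and set $A=0$ outside $G$. Then (8) holds almost surely on $G$, and

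$$
\Pr(G)\ge\frac1{4\nu},\qquad \mathbb EA\preceq I,\qquad \operatorname{tr}A\le M,\qquad \operatorname{tr}B_z(s)\le4 .
$$

*Step 2: the choice of $z$.* Assumptions 1 and 3 give $P(\varphi_z|L_z|)\ge2\kappa$, so $\kappa\le1$. With $\rho=\kappa/2$ and $\operatorname{sgn}0=1$, define

$$
v_z(\xi)=\operatorname{sgn}(L_z(\xi))\,\sqrt{1+\rho\varphi_z(\xi)} . \tag{9}
$$

For $U\subseteq[k]$ write $v_z^U=\prod_{j\in U}v_z(y_j)$ and $s^{T(U)}=\prod_{j\in U}s_{T(j)}$. For $|U|,|V|\le t$ put

$$
\psi^z_{U,V}(y)=v_z^Uv_z^V-v_z^{U\triangle V}
=v_z^{U\triangle V}\Big(\prod_{j\in U\cap V}\big(1+\rho\varphi_z(y_j)\big)-1\Big). \tag{10}
$$

The two factors on the right depend on disjoint sets of variables. Also $P(1+\rho\varphi_z)=1$ and $P\big((1+\rho\varphi_z)(1+\rho\varphi_{z'})\big)=1$ for $z\neq z'$. Therefore, for fixed $U$ and $V$, the functions $\psi^z_{U,V}$ with different $z$ are orthogonal in $L^2(P^k)$. They are bounded by $2^{t+1}$. Bessel's inequality, applied to each entry of $A(T,\cdot)$, gives

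$$
\sum_z\big\|\mathbb E_y[A\,\psi^z_{U,V}]\big\|^2\le4^{t+1}M^2
$$

for every $T$. There are at most $(k+1)^{2t}$ pairs $(U,V)$. Averaging over $z$ and using (7), we find a $z$ with

$$
\mathbb E_T\sum_{|U|,|V|\le t}\big\|\mathbb E_y[A\,\psi^z_{U,V}]\big\|\le\frac{2M\Lambda}{\sqrt N}\le\frac1K . \tag{11}
$$

We fix this $z$ and drop it from the notation.

*Step 3: a test with negative value.* Define

$$
D_\omega(s)=\sum_{|U|\le2t}v^Us^{T(U)},\qquad F(s)=\mathbb E_\omega[A(\omega)D_\omega(s)] .
$$

By (7), $|D_\omega|\le\Lambda$. Thus $F$ is a symmetric matrix polynomial of degree at most $2t$ with $-\Lambda I\preceq F\preceq\Lambda I$. For $s$ uniform on $\{-1,1\}^K$ and $|U|\le2t$ we have $\mathbb E_s[D_\omega s^{T(U)}]=v^U$. Hence (8) yields

$$
\mathbb E_s\operatorname{tr}(FB)=\mathbb E_\omega\Big[1_G\Big(\tau-\frac1{n+k}\sum_{j=1}^kY_j\Big)\Big],\qquad Y_j=\frac{1+v(y_j)}2L(y_j).
$$

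The $Y_j$ are independent, identically distributed and bounded by $3$. Since $\sqrt{1+u}\ge1+u/2-u^2/2$ on $[-1,1]$,

$$
\mathbb EY_1-P(L^+)=\tfrac12P\Big(|L|\big(\sqrt{1+\rho\varphi}-1\big)\Big)\ge\tfrac14(2\rho\kappa-2\rho^2)=\frac{\kappa^2}8 .
$$

So $\tau-\mathbb EY_1\le-\kappa^2/16\le-1/(16\nu)$. Moreover,

$$
\mathbb E\Big|\frac1{n+k}\sum_jY_j-\mathbb EY_1\Big|\le\frac{3n}k+\frac3{\sqrt k}\le\frac6{\nu^3}.
$$

Together with $\Pr(G)\ge1/(4\nu)$ this gives

$$
\mathbb E_s\operatorname{tr}(FB)\le-\frac1{64\nu^2}+\frac6{\nu^3}. \tag{12}
$$

*Step 4: the test is almost non-negative on squares.* We claim that every symmetric matrix polynomial $H(s)$ of degree at most $2tJ$ satisfies

$$
\mathbb E_s\operatorname{tr}(FH^2)\ge-\frac2K\,\mathbb E_s\|H\|^2 . \tag{13}
$$

Normalize so that $\mathbb E_s\|H\|^2=1$. The left side of (13) equals $\mathbb E_{\omega,s}[D_\omega\|A^{1/2}H\|^2]$. Given $T$, expand

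$$
H=\sum_{U\subseteq[k]}s^{T(U)}H_U,
$$

where the $H_U$ depend only on the signs outside $T([k])$. Let $H'$ be the sum of the terms with $|U|\le t$ and let $H''=H-H'$. By Parseval's identity, $\mathbb E_s\|H_U\|^2\le1$ and $\mathbb E_s\|H'\|^2\le1$.

A fixed set of at most $2tJ$ positions meets $T([k])$ in more than $t$ elements with probability at most $(2tJk/K)^t\le K^{-t/2}$. Applying this to the monomials of $H$ gives $\mathbb E_{T,s}\|H''\|^2\le K^{-t/2}$. We also have

$$
\big|\,\|A^{1/2}H\|^2-\|A^{1/2}H'\|^2\big|\le M\|H''\|\,(\|H\|+\|H'\|).
$$

By the Cauchy–Schwarz inequality, replacing $H$ by $H'$ therefore changes $\mathbb E_{\omega,s}[D_\omega\|A^{1/2}H\|^2]$ by at most $2M\Lambda K^{-t/4}\le1/K$.

Now average $D_\omega\|A^{1/2}H'\|^2$ over the signs in $T([k])$. By (10) the result is

$$
\sum_{U,V}v^{U\triangle V}\operatorname{tr}(AH_UH_V)
=\Big\|A^{1/2}\sum_Uv^UH_U\Big\|^2-\sum_{U,V}\psi_{U,V}\operatorname{tr}(AH_UH_V),
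$$

where all sums are over sets of size at most $t$. The first term on the right is non-negative. In the second, $H_UH_V$ does not depend on $y$ and satisfies $\mathbb E_s\|H_UH_V\|\le1$ for every $T$. By (11), the expectation of the second term is at most $1/K$ in absolute value. This proves (13).

*Step 5: the contradiction.* Let $W=I-F/\Lambda\succeq0$ and $m_i=r^{-1}\mathbb E_s\operatorname{tr}W^i$. Jensen's inequality and (13) with $H=W^J$ give

$$
m_{2J}^{1+1/(2J)}\le m_{2J+1}\le\Big(1+\frac2{K\Lambda}\Big)m_{2J},
$$

so $m_{2J}\le\exp(4J/(K\Lambda))$. Let $\mu(s)=\max(0,-\lambda_{\min}(F(s)))$, which lies in $[0,\Lambda]$. Since $(1+\mu/\Lambda)^{2J}\le1+\operatorname{tr}W^{2J}$, another application of Jensen's inequality yields

$$
(1+\mathbb E\mu/\Lambda)^{2J}\le(r+1)\exp\big(4J/(K\Lambda)\big).
$$

Using $\ln(1+u)\ge u/2$ on $[0,1]$, we obtain

$$
\mathbb E\mu\le\frac{\Lambda\ln(r+1)}J+\frac4K\le\frac2{\nu^3}.
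$$

As $B\succeq0$ and $\operatorname{tr}B\le4$, it follows that $\mathbb E_s\operatorname{tr}(FB)\ge-8/\nu^3$. This contradicts (12), because $\nu>896$. □

The second reduction says that a polynomial rule has to protect against every distribution that cannot be efficiently distinguished from the true one. The *advantage* of a circuit between two input distributions is the absolute difference of its acceptance probabilities. Call a loss *admissible* if it is at most $2$ on $\Xi$ and is the maximum of $0$ and finitely many affine functions with coefficients in $[-d,d]$.

**Theorem 3.2.** *For every $c\in\mathbb N$ there is $C\ge2$ with the following property. Let $P$ be uniform on $\{-1,1\}^d$, $k=\nu^6$ and $\eta=\nu^{-2}$. Let $(P',f')$ be a random pair with finitely many values, independent of $S\sim P^n$, consisting of a distribution on $\{-1,1\}^d$ and an admissible loss. Suppose that no circuit of size at most $\nu^C$ has advantage greater than $\eta$ between $P^k$ and the mixture $\mathbb E(P')^k$.*

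*Then every polynomial confidence rule of level $1-\beta$ and exponent $c$ satisfies*

$$
h_S(f')\ge P'(f')-4\eta
$$

*with probability at least $1-\beta-5\eta$ over $S$ and $(P',f')$.*

*Proof.* Fix $S$ and let $D=k(d+1)$. For $y\in(\{-1,1\}^d)^k$ define

$$
g_y(\theta)=\frac1{n+k}\sum_{j=1}^k\theta_j(y_j)-h_S\big(\max(0,\theta_1,\dots,\theta_k)\big),\qquad
\Gamma(y)=\max_{\theta\in[-d,d]^D}g_y(\theta).
$$

By (6), $\Gamma(y)\le0$ whenever $Q_{S,y}\in\mathcal B(S)$. For an admissible $f$, we may choose $\theta_j$ to be a piece of $f$ that is active at $y_j$. Monotonicity of $h_S$ then gives

$$
h_S(f)\ge\frac1{n+k}\sum_jf(y_j)-\Gamma(y). \tag{14}
$$

Next we show that $\Gamma$ can be approximated efficiently. The function $g_y$ is concave and $2$-Lipschitz for $\|\cdot\|_1$. Put $\delta=\eta^2/(20dD)$. By scaling and rounding, Definition 3.3 lets us evaluate $g_y$ on $[-d-1,d+1]^D$ to within $\delta^2$, with a circuit of size polynomial in $\nu$.

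Let $\bar g(\theta)=\mathbb E\,g_y(\theta+\delta u)$, with $u$ uniform on $[-1,1]^D$. Then $\bar g$ is concave and $|\bar g-g_y|\le2D\delta$. Each partial derivative of $\bar g$ is the expectation of a difference quotient of $g_y$ with step $2\delta$. So we can sample gradient estimates whose coordinates are bounded by $3$ and have bias at most $\delta$.

Run projected stochastic gradient ascent for $\delta^{-2}$ steps and average the iterates. By the standard bound [21], the expected optimality gap for $\bar g$ is at most $6dD\delta$, plus $2dD\delta$ for the bias. The expected gap for $g_y$ is thus at most $10dD\delta=\eta^2/2$. By Markov's inequality, a randomized circuit of size at most $\nu^C$ returns $\hat\Gamma$ with $|\hat\Gamma-\Gamma(y)|\le\eta$, with probability at least $1-\eta$.

Let this circuit accept if $\hat\Gamma\le\eta$. Under $P^k$ it accepts with probability at least $\pi(S)-\eta$. Its advantage is at most $\eta$, since its random bits can be fixed without reducing the advantage. Hence, under the mixture, $\Gamma(y)\le2\eta$ with probability at least $\pi(S)-3\eta$. By Lemma 3.1, the average of this bound over $S$ is at least $1-\beta-4\eta$.

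By Chebyshev's inequality, $k^{-1}\sum_jf'(y_j)\ge P'(f')-\eta$ except with probability $1/(k\eta^2)=\eta$. Since $2n/k\le\eta$, the claim follows from (14). □

## 4 A concrete problem

We now apply the two reductions to the expected shortfall of a portfolio. In both cases the asset returns are independent and identically distributed.

### 4.1 Semidefinite counterparts

**Theorem 4.1.** *For every $c\in\mathbb N$ there is $C$ such that the following holds for all $d\ge C$ and $n\ge2$. Let $P$ be uniform on $[-1,1]^d$. Then every semidefinite confidence rule of level $1-\beta$ and exponent $c$ satisfies*

$$
\Delta(S,P)\ge\frac{n^{-C/d}}{C\ln^4(nd)}
$$

*with probability at least $1-\beta-2/(nd)$.*

*Proof.* With $b$ as in Theorem 3.1, put $m=\min(d,\lceil b\log_2\nu\rceil)$ and $q=\lceil\nu^{b/m}\rceil$. Then

$$
2\le m\le3b\ln\nu,\qquad q\le2\nu^{b/d},\qquad q^m\ge\nu^b .
$$

For $z\in[q]^m\times\{0\}^{d-m}$ let $e_z(\xi)=\cos(\pi z^\top\xi)$. These functions are orthogonal under $P$, and $P(e_z^2)=1/2$. Each is orthogonal to all affine functions, because $z$ has at least two non-zero entries.

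Let $w=z/\|z\|_1$ and $\lambda=\pi\|z\|_1\le\pi qm$. Taylor's formula for $u\mapsto\cos(\lambda u)$ at $u=1$ shows that

$$
e_z(\xi)+\lambda^2\int_{-1}^1\cos(\lambda a)\,\ell_{w,a}(\xi)\,da
$$

is affine on $\Xi$. Multiplying by $e_z$ and integrating gives $\frac12\le2\lambda^2\max_a|P(e_z\ell_{w,a})|$. Choose a maximizing $a$. Let $L_z(\xi)=a-w^\top\xi$, and let $\varphi_z=\pm e_z$ with the sign that makes $P(\varphi_zL_z^+)$ positive.

Assumptions 1–3 of Theorem 3.1 then hold with $\kappa=(2\pi qm)^{-2}$, and

$$
\kappa^2\ge\nu^{-4b/d}(12\pi b\ln\nu)^{-4}.
$$

If $C$ is large, $d\ge C$ implies $d\ge8b$, $\nu\ge\nu_0(c)$ and $\kappa^2\ge1/\nu$. Theorem 3.1 gives $\Delta(S,P)\ge\kappa^2/16$ with the stated probability. Finally, $\nu^{-4b/d}\ge2^{-4b}n^{-4b/d}$, since $d^{1/d}\le2$. □

**Remark:** The lower bound falls below $\delta$ only if

$$
nd\ge\exp\big(\min\{d/C,\,(eC\delta)^{-1/4}\}\big).
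$$

Without tractability, $O(\delta^{-2}\ln(d/\beta))$ observations suffice by Theorem 5.1.

### 4.2 General algorithms

Let $I$ be a uniformly random subset of $[m]$ that contains $m$. Let $P_I$ have density $1+\frac12\prod_{i\in I}\xi_i$ with respect to the uniform law on $\{-1,1\}^m$. Distinguishing samples of $P_I$ from uniform samples is the decision problem of learning parity with noise rate $1/4$. The algorithm of [4] solves it in time $2^{O(m/\ln m)}$. We use the following standard assumption, for some fixed $\alpha\in(0,1)$.

**Assumption LPN($\alpha$).** *For all large $m$ and all $k$, no circuit of size at most $2^{m^\alpha}$ has advantage greater than $2^{-m^\alpha}$ between $\mathbb E\,P_I^k$ and the uniform distribution.*

**Theorem 4.2.** *Assume LPN($\alpha$) and let $P$ be uniform on $\{-1,1\}^d$. For every $c\in\mathbb N$ there is $C'$ such that, if $nd$ is sufficiently large and $d\ge C'\ln^{1/\alpha}(nd)$, every polynomial confidence rule of level $1-\beta$ and exponent $c$ satisfies*

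$$
\Delta(S,P)\ge\frac1{C'\ln^{3/(2\alpha)}(nd)}
$$

*with probability at least $1-\beta-7/(nd)^2$.*

*Proof.* Take $C$ from Theorem 3.2 and $m=\lceil(C\log_2\nu)^{1/\alpha}\rceil$. For large $C'$ we have $m\le d$. Extend $P_I$ to $\{-1,1\}^d$ by independent fair signs. Since $2^{m^\alpha}\ge\nu^C\ge\nu^2$, the hypothesis of Theorem 3.2 holds for $P'=P_I$.

Let $u=|I|$. The event $u=1$ has probability $2^{1-m}\le2\nu^{-2}$, and on it we put $f'=0$. For $u\ge2$, choose an odd $j\in[u-1]$ that maximizes $\binom{u-2}{j-1}$. This coefficient is at least half of the central one, hence at least $2^{u-3}/\sqrt{2u}$.

Let $w$ be the equally weighted portfolio on $I$, let $a=1-2j/u$, and put $f'=\ell_{w,a}$. If $Z$ is the number of negative returns in $I$, then $f'=\frac2u(Z-j)^+$ and $\prod_{i\in I}\xi_i=(-1)^Z$. Summing by parts twice,

$$
P_I(f')-P(f')=\frac{2^{-u}}u\sum_{i=0}^u(-1)^i\binom ui(i-j)^+
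=\frac{2^{-u}}u\binom{u-2}{j-1}\ge\frac1{12\,m^{3/2}} .
$$

By Theorem 3.2, with the stated probability,

$$
\Delta(S,P)\ge\frac1{12\,m^{3/2}}-\frac4{\nu^2}\ge\frac1{24\,m^{3/2}},
$$

where the last step holds for large $\nu$ because $m\le\nu$. □

**Corollary 4.1.** *Let $\beta<1/2$ and $\gamma>0$. Suppose that a confidence rule of level $1-\beta$ satisfies $\Delta(S,P)\le C_d\,n^{-\gamma}$ with probability at least $1-\beta$, for all $n$, $d$ and $P$. Then it is not semidefinite. If $C_d$ is polynomially bounded and LPN($\alpha$) holds for some $\alpha$, it is not polynomial either.*

*Proof.* For the first claim, fix $d>\max(C,C/\gamma)$ in Theorem 4.1 and let $n\to\infty$. For the second, let $n$ be a fixed power of $d$ with $C_dn^{-\gamma}\le1/d$, and let $d\to\infty$ in Theorem 4.2. In both cases the upper and lower bounds eventually contradict each other, while each holds with probability greater than $1/2$. □

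**Example:** Max-sliced 1-Wasserstein balls of radius $C_\beta\sqrt{d/n}$ around $\hat P_n$ are confidence sets, by [5] and Markov's inequality. When such a ball contains $P$, its excess is at most twice the radius. Both parts of Corollary 4.1 therefore apply to these balls.

### 4.3 Other losses

For more general convex losses, a weaker assumption gives an error that is asymptotically as large as possible.

**Theorem 4.3.** *Assume that one-way functions secure against circuits of polynomial size exist. For even $d$, let $P$ be uniform on $\{-1,1\}^d$. There are losses $f_z:\Xi\to[0,1]$, $z\in\{0,1\}^{d/2}$, with the following properties.*

1. *Each $f_z$ is convex and $1$-Lipschitz for $\|\cdot\|_1$, and $f_z(\xi)$ is computable in polynomial time from $(z,\xi)$.*
2. *$P(f_z)=2^{-d/2}$.*
3. *For every polynomial confidence rule of level $1-\beta$, every polynomially bounded $n=n(d)$ and all large even $d$, there is a $z$ such that $h_S(f_z)\ge1-4/(nd)^2$ with probability at least $1-\beta-5/(nd)^2$.*

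*Proof.* Let $m=d/2$. By [12, 15] there is a pseudorandom family $R_z:\{-1,1\}^m\to\{-1,1\}^m$, $z\in\{0,1\}^m$, computable in polynomial time. Let $P_z$ be the uniform law on the graph of $R_z$, and define

$$
f_z(\xi)=\max_{v\in\operatorname{graph}R_z}(1-d+v^\top\xi)^+=\max_{v\in\operatorname{graph}R_z}(1-\|\xi-v\|_1)^+ .
$$

This loss is admissible. Only $v=\operatorname{sgn}\xi$ can contribute a positive value, which gives properties 1 and 2. Also $P_z(f_z)=1$.

Among polynomially many samples from $P_z$, the first $m$ coordinates repeat with negligible probability. For uniformly random $z$, these samples are therefore indistinguishable from uniform ones by circuits of polynomial size. Theorem 3.2 gives property 3 for random $z$, and hence for some fixed $z$. □

**Example:** Consider the cost $xf_z(\xi)+0.99(1-x)$ with $x\in[0,1]$, for large $d$. Sample average approximation chooses $x=1$ with probability tending to one and incurs the expected cost $2^{-d/2}$. On the event in property 3, the robust problem chooses $x=0$ and incurs the cost $0.99$.

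## 5 Upper bounds

For fixed $d\ge3$, the Kantorovich confidence ball has excess $O(n^{-1/d})$ whenever it contains $P$, because the losses (2) are $1$-Lipschitz. The following construction gives bounds that are uniform in $d$. It also provides a rule with properties (i) and (iii). Put

$$
\epsilon=\frac{2+2\sqrt{2\ln d}+\sqrt{2\ln(2/\beta)}}{\sqrt n}.
$$

Let $u_{w,a}$ be $\hat P_n(\ell_{w,a})+\epsilon$, rounded up to a multiple of $1/n$. For $j\in\mathbb N$ define

$$
\mathcal B_j(S)=\{Q\in\mathcal P(\Xi):\ Q(\ell_{w,a})\le u_{w,a}\ \text{ whenever } jw\in\mathbb Z^d,\ ja\in\mathbb Z\}.
$$

**Theorem 5.1.** *The rule $\mathcal B_j$ is a confidence rule of level $1-\beta$. For every $P$ it satisfies $\Delta(S,P)\le3\epsilon+2/\sqrt j$ with probability at least $1-\beta$. In particular:*

1. *For $j=n$ the excess bound is at most $4\epsilon$.*
2. *For $j=\max(\lceil\ln n/\ln d\rceil,\lfloor n^{1/d}\rfloor)$ the rule is both semidefinite and polynomial, and the excess bound is at most*

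$$
3\epsilon+3\min\Big\{\sqrt{\ln d/\ln n},\ n^{-1/(2d)}\Big\}. \tag{15}
$$

*Proof.* By symmetrization and contraction [6], the expectation of each one-sided supremum of $(\hat P_n-P)(\ell_{w,a})$ is at most $2(1+\sqrt{2\ln d})/\sqrt n$. The bounded differences inequality then gives $\sup_{w,a}|(\hat P_n-P)(\ell_{w,a})|\le\epsilon$ with probability at least $1-\beta$. On this event $P\in\mathcal B_j(S)$.

To bound the excess we use Maurey's sampling argument [23]. Given $(w,a)$, let $w'$ be the average of $j$ independent coordinate vectors drawn with probabilities $w$. Let $a'$ be $a$ rounded up to a multiple of $1/j$. Jensen's inequality and the bound $\operatorname{Var}(w'^\top\xi)\le1/j$ give

$$
\ell_{w,a}\le\mathbb E\,\ell_{w',a'}\le\ell_{w,a}+2/\sqrt j\qquad\text{on }\Xi .
$$

Hence, on the same event, every $Q\in\mathcal B_j(S)$ satisfies

$$
Q(\ell_{w,a})\le\mathbb E\,P(\ell_{w',a'})+3\epsilon\le P(\ell_{w,a})+3\epsilon+2/\sqrt j .
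$$

It remains to prove tractability. For pieces $\theta_i(\xi)=b_i+c_i^\top\xi$, the value $h_S(f_\theta)$ equals that of

$$
\begin{array}{rl}
\max & \sum_{i=1}^K(b_iq_i+c_i^\top m_i)\\
s.t. & \sum_iq_i=1,\qquad \|m_i\|_\infty\le q_i,\quad i\in[K]\\
& \sum_i(aq_i-w^\top m_i)^+\le u_{w,a},\quad jw\in\mathbb Z^d,\ ja\in\mathbb Z .
\end{array} \tag{16}
$$

Indeed, given $Q\in\mathcal B_j(S)$, partition $\Xi$ according to an active piece, and let $q_i$ and $m_i$ be the masses and first moments of the parts. This point is feasible by Jensen's inequality and has value $Q(f_\theta)$. Conversely, a feasible point gives the measure $\sum_{q_i>0}q_i\delta_{m_i/q_i}\in\mathcal B_j(S)$, whose expected loss is at least the objective value.

There are at most $(2j+1)\min(d^j,(j+1)^d)$ pairs $(w,a)$. For the $j$ in part 2 this number is at most $3n\max(nd,n^2)$. So (16) is a linear program of polynomial size, with rational constraints that do not depend on $\theta$. It can be solved in polynomial time, and its dual is a linear formulation of (5). □

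For fixed $\beta$ and $C\le d\le\exp(\sqrt{\ln n})$, the bound (15) is $O(n^{-1/(4d)}(\ln n)^{-1/8})$. In this range Theorem 4.1 is therefore sharp up to the constants in the exponents of $n^{-1/d}$ and $\ln n$, for every sufficiently large fixed $c$.

**Remark:** Some complexity assumption is necessary in Theorem 4.2. For $j=n$, a violated constraint of (16) can be found with an NP oracle. If P = NP, the ellipsoid method would thus make the accurate rule $\mathcal B_n$ polynomial.

**Remark:** The lower bounds need tractability for losses with many pieces. To see this, fix $K_0$. By the Vapnik–Chervonenkis inequality, with probability $1-\beta$ the measures $P$ and $\hat P_n$ differ by at most

$$
\epsilon'=O\Big(\sqrt{(K_0d\ln(2K_0)+\ln(1/\beta))/n}\Big)
$$

on all intersections of $K_0$ halfspaces. Suppose $\epsilon'<1$. The worst case over the total variation ball of radius $\epsilon'$ around $\hat P_n$ is

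$$
h^{TV}(f)=\min_\Xi f+\int_{\min f}^{\max f}\min\{1,\hat P_n(f>u)+\epsilon'\}\,du
=\min_\lambda\Big\{\epsilon'\max_\Xi f+(1-\epsilon')\lambda+\hat P_n\big((f-\lambda)^+\big)\Big\}.
$$

Let $\mathcal B(S)$ consist of all $Q$ with $Q(f)\le h^{TV}(f)$ for all $f$ with at most $K_0$ pieces. The first formula shows that this is a confidence set. It contains the total variation ball, so $h_S=h^{TV}$ on these losses, and the second formula gives a linear formulation for $K\le K_0$. For $K_0\ge2$ its excess is at most $4\epsilon'$ with probability at least $1-\beta$.

## 6 Conclusion

The framework of [27] combines a non-parametric confidence set with a finite reduction of the robust problem. We have shown that its slow rate is shared by every distribution-free confidence set whose robust counterparts for piecewise linear convex losses are semidefinite programs of polynomial size. This holds already for the expected shortfall of a portfolio of independent assets. Under the cryptographic assumptions of Section 4, general polynomial time algorithms cannot restore a polynomial sample complexity either.

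The constants obtained are large, so the results describe rates and give no guidance for small instances. They do not apply to rules that cover only a restricted class of distributions, that are tractable only for losses with few pieces, or that give guarantees for a specified class of losses without containing $P$. The best constants in the exponents of (4) remain open.
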